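# A CUT CONDITION DETERMINES WHICH DELETIONS CHARACTERIZE SHARED GUMBEL SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When labels are masked out of a categorical distribution, shared Gumbel sampling keeps its output unless that output was removed. A recent theorem shows that, on $n\ge3$ labels, requiring this behavior for all $n$ one-label deletions determines the joint law of an exact sampler. Which other families of masks have the same force, and how few can there be? We answer both questions exactly. A family forces the Gumbel law if and only if, for every ordered partition of the labels into three nonempty classes, some mask retains a label from each of the two outer classes and removes a label from the middle one. The smallest such family has $\min\{m:\binom{m}{\lfloor m/2\rfloor+1}\ge n\}=\log_2n+\frac12\log_2\log_2n+O(1)$ members, so 19 masks replace the 50,000 deletions of a 50,000-token vocabulary. The condition can be checked in polynomial time, and its sufficiency requires no regularity of the sampler. Whenever it fails, we construct an exact sampler that is optimal for every mask in the family, is continuous in probability, and differs from Gumbel sampling on full-support inputs.

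## 1 INTRODUCTION

A sampler that reuses its seed defines a joint law for its outputs on different distributions. This law decides how often two parties agree without communicating, and whether a generated token survives a change in the model. One of the simplest changes is a mask, which keeps a fixed set of labels and renormalizes their probabilities. The best possible response to a mask is to keep the previous output whenever it is still allowed.

Shared Gumbel sampling responds in this way to every mask. Anonymous (2027) proved a converse: on $n\ge3$ labels, an exact sampler that responds optimally to each one-label deletion has the Gumbel joint law. None of these $n$ deletions can be omitted. A mask may remove many labels at once, however, and optimality for one-label deletions implies optimality for every mask. Any other family of masks therefore imposes a formally weaker requirement. When does it still determine the coupling?

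We show that there is exactly one obstruction. Call a partition $(M,L,N)$ of the labels into nonempty sets a *guarded cut* if every mask that retains something from both $M$ and $N$ retains all of $L$. A family determines the Gumbel law precisely when it has no guarded cut (Theorem 1). The deletion theorem is the special case in which each mask removes one label.

The earlier proof relies on deleting labels until only two remain. General masks do not allow this: two labels may lie together in just one mask, which also retains about half of the alphabet. We instead compare the two labels through a path of labels outside that mask. This yields new consistency statements that are not obtained by composing masks. A minimal-separator argument shows that such statements accumulate until they cover every pair, unless a guarded cut stops them.

The criterion makes the number of necessary masks an extremal question about set systems. We solve it for every $n\ge3$ (Theorem 6), reducing the count from $n$ to roughly $\log_2n$. The separator argument also gives a polynomial-time test.

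A guarded cut leaves freedom even for well-behaved samplers. Every mask that compares $M$ with $N$ retains $L$, so the clocks of $M$ can depend on how far $N$ leads $L$ in the race. A thinned Poisson process realizes this dependence while preserving exact marginals and continuity (Theorem 9).

## 2 Related work

**Deletion rigidity.** The closest result is Theorem 1 of Anonymous (2027). We use two of its ideas: propagating a reversed binary comparison along a geometric sequence, and identifying the law of the scores from upper orthants. The triangle case of Lemma 3 and the argument of Section 4.4 are theirs, and we include proofs for completeness. Their countable-alphabet examples, in which a fixed tail lets clocks depend on the weights, suggested the role of $L$ in Section 6.

**Correlated sampling.** Bavarian et al. (2020) prove worst-case optimality bounds, and Angel & Spinka (2019) analyze the exponential race as a simultaneous coupling. Moulton & Jiang (2018, Theorem IV.4) show that its pairwise agreement probabilities are Pareto optimal. Daliri et al. (2025) apply the race to speculative decoding, and Oberst & Sontag (2019) use it as a causal mechanism. The thinned arrival times in Section 6 are the device behind weighted MinHash (Manasse et al., 2010).

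**Choice representations.** Yellott (1977) singles out Gumbel noise among independent, identically distributed additive perturbations. Mishra & Quadir (2014) obtain score representations for truthful single-object auctions in which a losing bidder cannot change the winner. Inserting a third alternative between two others is a familiar step in such characterizations. Here neither monotonicity nor independence from individual losers is assumed.

**Set systems and graph convexity.** Our lower bound on the number of masks uses the theorem of Milner (1968) on intersecting antichains; Katona (1998) gives a short proof. Families that isolate every pair by composing masks correspond to the cover-free families of Erdős et al. (1982). Condition (b) of Lemma 5 says that masks are convex with respect to induced paths, a notion studied by Farber & Jamison (1986) and Duchet (1988).

## 3 Problem setup

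Throughout, $A=\{1,\dots,n\}$ with $n\ge3$. An *exact sampler* assigns to each distribution $p$ on $A$ a random label $F(p)$ with law $p$, all on one probability space. A *weight vector* is a nonzero $u\in[0,\infty)^A$, and $F(u)$ means $F(u/\sum_iu_i)$. Shared Gumbel sampling is the exact sampler

$$G(u)=\operatorname*{argmin}_{i:u_i>0}\frac{E_i}{u_i},\qquad E_1,\dots,E_n\overset{\text{iid}}{\sim}\operatorname{Exp}(1).\tag{1}$$

We say that $F$ *has the Gumbel law* if its outputs on every finite list of inputs have the same joint law as those of $G$. It is *continuous in probability* if $\mathbb P(F(q)\ne F(p))\to0$ as $q\to p$, for every $p$.

A *mask* is a set $S\subseteq A$ of retained labels. Write $u^S$ for $u$ with its coordinates outside $S$ set to zero. If $p(S)>0$, then $F(p^S)\in S$ almost surely, so

$$a_F(p,p^S):=\mathbb P\big(F(p)=F(p^S)\big)\le p(S).\tag{2}$$

For a family $\mathcal S$ of masks, call $F$ *$\mathcal S$-optimal* if equality holds in (2) whenever $S\in\mathcal S$ and $p(S)>0$. Equivalently, for each weight vector $u$ and each $S\in\mathcal S$,

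$$F(u)\in S\ \Longrightarrow\ F(u^S)=F(u)\qquad\text{almost surely.}\tag{3}$$

The race (1) satisfies (3) for every mask, and hence so does any sampler with the Gumbel law. The family $\mathcal S$ is *rigid* if every exact $\mathcal S$-optimal sampler has the Gumbel law.

A *guarded cut* for $\mathcal S$ is an ordered partition $(M,L,N)$ of $A$ into three nonempty sets such that, for all $S\in\mathcal S$,

$$S\cap M\ne\emptyset\ \text{ and }\ S\cap N\ne\emptyset\quad\Longrightarrow\quad L\subseteq S.\tag{4}$$

## 4 Mask rigidity on finite alphabets

**Theorem 1 (Mask rigidity).** *For $n\ge3$ and any family $\mathcal S$ of subsets of $A$, these three statements are equivalent:*

1. *$\mathcal S$ has no guarded cut.*
2. *Every exact $\mathcal S$-optimal sampler has the Gumbel law.*
3. *Every exact $\mathcal S$-optimal sampler that is continuous in probability has the same joint law as $G$ on each pair of full-support inputs.*

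The third statement shows that the criterion is unchanged if we assume continuity, ignore the boundary of the simplex, and ask only for two-dimensional laws.

**Corollary 2 (Deletions and designs).** *(a) The family $\{A\setminus\{i\}:i\in K\}$ is rigid if and only if $K=A$. (b) If $A\notin\mathcal S$ and every two labels lie in exactly one member of $\mathcal S$, then $\mathcal S$ is rigid.*

*Proof.* (a) If $l\notin K$, any three-part partition with $L=\{l\}$ is guarded. If $K=A$, the mask $A\setminus\{l\}$ with $l\in L$ violates (4).

(b) Suppose $(M,L,N)$ is guarded, and fix $l\in L$. For $i\in M$ and $j\in N$, the mask through $i,j$ contains $L$. It is therefore both the mask through $i,l$ and the mask through $j,l$, so it depends on neither $i$ nor $j$. It then equals $A$, a contradiction. □

Part (a) contains the deletion theorem of Anonymous (2027). Part (b) applies to the lines of a finite projective plane, although no intersection of lines has exactly two points.

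The implication $2\Rightarrow3$ is immediate, and Section 6 proves $3\Rightarrow1$. The rest of this section proves $1\Rightarrow2$ for a fixed exact $\mathcal S$-optimal sampler $F$. Each argument uses only countably many inputs, so its exceptional null sets can be discarded together.

### 4.1 From respected cycles to thresholds

For distinct labels $i,j$ and $x>0$, let

$$C_{ij}(x)=\mathbf 1\{F(xe_i+e_j)=i\},\qquad R_{ij}=\inf\{x\in\mathbb Q_{>0}:C_{ij}(x)=1\}.$$

By exactness, $\mathbb P(C_{ij}(x)=1)=x/(1+x)$, and $C_{ji}(x)=1-C_{ij}(1/x)$ almost surely.

A weight vector $u$ *respects* the pair $\{i,j\}$ if $u_iu_j=0$, or if

$$F(u)\in\{i,j\}\ \Longrightarrow\ F(u^{\{i,j\}})=F(u)\qquad\text{almost surely.}$$

In words, the loser of the binary contest does not win at $u$. The pair is *respected on* $U\subseteq A$ if every weight vector supported in $U\cup\{i,j\}$ respects it. All pairs are respected on $\emptyset$. Our goal is to show that all pairs are respected on $A$.

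**Lemma 3 (Cycle thresholds).** *Let $Z=\{z_0,\dots,z_r\}$ consist of $r+1\ge3$ distinct labels, indexed modulo $r+1$. Suppose that each pair $\{z_s,z_{s+1}\}$ is respected on $Z$. Then, for cyclically adjacent labels $i,j$ and each fixed $x>0$, almost surely*

$$0<R_{ij}<\infty,\qquad R_{ji}=R_{ij}^{-1},\qquad C_{ij}(x)=\mathbf 1\{R_{ij}<x\}.\tag{5}$$

*Moreover, $\prod_{s=0}^rR_{z_sz_{s+1}}=1$ almost surely.*

*Proof.* Abbreviate $C_s=C_{z_sz_{s+1}}$ and $R_s=R_{z_sz_{s+1}}$. Let $D$ be any countable multiplicative subgroup of $(0,\infty)$ containing $\mathbb Q_{>0}$. Two properties hold on an event of probability one.

(i) If $x_0,\dots,x_r\in D$ have product one, the values $C_s(x_s)$ are not all equal. To see this, take weights on $Z$ with $u_{z_s}/u_{z_{s+1}}=x_s$. If $z_s$ wins at $u$, the hypothesis gives $C_s(x_s)=1$ and $C_{s-1}(x_{s-1})=0$.

(ii) For every $s$ and all $y,g\in D$ with $g>1$, we have $C_s(yg^t)=1$ and $C_s(yg^{-t})=0$ for all large integers $t$. The failure probabilities are summable in $t$, so the Borel–Cantelli lemma applies.

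We claim that each $C_s$ is nondecreasing on $D$ on this event. By cyclic symmetry, it suffices to exclude $C_0(x)=1$ and $C_0(x')=0$ with $x<x'$ in $D$. Choose a rational $g>1$ with $g^{r-2}<x'/x$. For $3\le s\le r$, property (ii) provides an integer power $y_s$ of $g$ with $C_s(y_s)=1$ and $C_s(y_s/g)=0$. Put

$$\alpha=x\prod_{s=3}^ry_s,\qquad\alpha'=x'\prod_{s=3}^r\frac{y_s}{g},\qquad\lambda=\frac{\alpha'}{\alpha}>1,$$

where the products are empty if $r=2$. For $y\in D$, both tuples

$$\Big(x,\ y,\ \frac1{\alpha y},\ y_3,\dots,y_r\Big),\qquad\Big(x',\ \frac y\lambda,\ \frac1{\alpha y},\ \frac{y_3}g,\dots,\frac{y_r}g\Big)$$

have product one. Applying (i) to them in turn gives

$$C_1(y)=1\ \Longrightarrow\ C_2\big(1/(\alpha y)\big)=0\ \Longrightarrow\ C_1(y/\lambda)=1.$$

By (ii), some $y$ has $C_1(y)=1$. Then $C_1(y\lambda^{-t})=1$ for all $t\ge0$, contradicting (ii). This proves the claim.

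Monotonicity and (ii) give $0<R_s<\infty$. For $x\in D$, they also give $\{R_s<x\}\subseteq\{C_s(x)=1\}\subseteq\{R_s\le x\}$ up to null sets. Since $D$ can be chosen to contain any given $x>0$,

$$\mathbb P(R_s<x)\le\frac{x}{1+x}\le\mathbb P(R_s\le x)\qquad(x>0).$$

The middle term is continuous, so it is the distribution function of $R_s$, and $R_s$ has no atoms. Together with $C_{ji}(x)=1-C_{ij}(1/x)$, this proves (5) in both orientations.

If $\prod_sR_s<1$, there are rationals $x_s>R_s$ with product one, and all $C_s(x_s)$ equal $1$. If $\prod_sR_s>1$, there are positive rationals $x_s<R_s$ with product one, and all $C_s(x_s)$ equal $0$. Both cases contradict (i). □

### 4.2 From overlapping masks to new constraints

Fix $W\subseteq A$ such that every pair is respected on $W$. We will enlarge $W$ one label at a time. Call $T\subseteq A$ a *shield* (relative to $W$) if every pair inside $T$ is respected on $W\cup(A\setminus T)$.

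Every $S\in\mathcal S$ is a shield. Indeed, let $i,j\in S$ be distinct, and let $u$ be supported in $\{i,j\}\cup W\cup(A\setminus S)$ with $u_iu_j>0$. If $F(u)\in\{i,j\}$, then $F(u)=F(u^S)$ by (3). The vector $u^S$ is supported in $\{i,j\}\cup W$, so it respects the pair, and hence so does $u$.

A shield is not required to satisfy (3). The advantage of the weaker notion is that it is preserved by the following operation.

**Lemma 4 (Splicing).** *Let $S\in\mathcal S$, and let $T_1,\dots,T_q$ be shields with $T_h\cap T_{h+1}\not\subseteq S$ for $1\le h<q$. Then $S\cap(T_1\cup\dots\cup T_q)$ is a shield.*

*Proof.* Put $U=\bigcup_hT_h$ and $T=S\cap U$. Take distinct $a,b\in T$ and a weight vector $u$ supported in $\{a,b\}\cup W\cup(A\setminus T)$, with $u_au_b>0$. We must show that $u$ respects $\{a,b\}$. By (3) it suffices to treat $u^S$, so we may assume

$$\operatorname{supp}u\subseteq S,\qquad U\cap\operatorname{supp}u\subseteq\{a,b\}\cup W.\tag{6}$$

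If some $T_h$ contains both $a$ and $b$, its shield property applies to $u$ and we are done. Assume that none does.

*Step 1: a respected cycle.* Form a graph on $\{a,b\}\cup(U\setminus S)$ by joining two labels when they lie in a common $T_h$. Consecutive shields share a label outside $S$, so $a$ and $b$ are connected. Let $a=z_0,z_1,\dots,z_r=b$ be a shortest path, with vertex set $Z$. Then $r\ge2$ and $S\cap Z=\{a,b\}$.

Let $e$ be an edge of this path, and choose $T_h\supseteq e$. The set $T_h\cap Z$ is a clique and a shortest path has no chords, so $T_h\cap Z=e$. With (6), this gives

$$Z\cup\operatorname{supp}u\ \subseteq\ e\cup W\cup(A\setminus T_h).$$

Since $T_h$ is a shield, we conclude that

$$\text{every edge of the path is respected on }Z\cup\operatorname{supp}u.\tag{7}$$

The closing pair $\{a,b\}$ is respected on $Z$, by (3) and $S\cap Z=\{a,b\}$. Lemma 3 therefore applies to the cycle. It gives (5) for each of its edges, and

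$$R_{ab}=\prod_{s=1}^rR_{z_{s-1}z_s}\qquad\text{almost surely.}\tag{8}$$

*Step 2: an input with no possible winner.* Let $\mathcal V$ be the countable set of vectors obtained from $u$ by giving positive rational weights to $z_1,\dots,z_{r-1}$. These labels lie outside $S$, so $v^S=u$ for every $v\in\mathcal V$. Outside one null set, the following hold simultaneously for all $v\in\mathcal V$: $F(v)\in\operatorname{supp}v$, rule (3) for $S$, the implications asserted in (7), identity (8), and (5) at the weight ratios of $v$ along the cycle.

Consider such an outcome, and suppose that $F(u)=b$ but $F(u^{\{a,b\}})=a$. Then $u_a/u_b>R_{ab}$. By (8), the strict inequalities

$$\frac{v_{z_{s-1}}}{v_{z_s}}>R_{z_{s-1}z_s}\qquad(1\le s\le r),$$

with $v_a=u_a$ and $v_b=u_b$, have a positive real solution. They define an open set, so some $v\in\mathcal V$ satisfies them.

At this $v$, each of $z_1,\dots,z_r$ loses its binary contest to its predecessor. By (7), none of them equals $F(v)$. Hence $F(v)\in\operatorname{supp}u\setminus\{b\}\subseteq S$. But then (3) gives $F(v)=F(v^S)=F(u)=b$, a contradiction. Reversing the path excludes the case $F(u)=a$, $F(u^{\{a,b\}})=b$. Thus $u$ respects $\{a,b\}$. □

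### 4.3 From the cut condition to every pair

**Lemma 5 (Completion or a cut).** *Fix $l\in A$. Let $\Gamma$ be a graph on $A\setminus\{l\}$ such that, for every $S\in\mathcal S$:*

*(a) if $l\notin S$, any two labels of $S$ are adjacent;*

*(b) if two vertices in $S$ are joined by a path whose interior avoids $S$, they are adjacent.*

*If $\Gamma$ is not complete, then $\mathcal S$ has a guarded cut.*

*Proof.* Start with the set $B$ of all vertices except two nonadjacent ones, so that $\Gamma-B$ is disconnected. Remove vertices from $B$ one at a time for as long as this can be done with $\Gamma-B$ remaining disconnected. At the end $B$ may be empty, and $\Gamma-(B\setminus\{b\})$ is connected for each $b\in B$. Let $M$ be one component of $\Gamma-B$, let $N$ be the union of the others, and put $L=B\cup\{l\}$. No edge joins $M$ to $N$.

Let $S\in\mathcal S$ meet both $M$ and $N$. By (a), $l\in S$. Suppose that some $b\in B$ is not in $S$. The subgraph induced on $M\cup N\cup\{b\}$ is connected, so it contains a shortest path from $S\cap M$ to $S\cap N$. The interior of this path avoids $S$, by minimality and because $b\notin S$. Condition (b) now gives an edge from $M$ to $N$, which is impossible. Hence $L\subseteq S$, and $(M,L,N)$ is guarded. □

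Assume now that $\mathcal S$ has no guarded cut. Suppose that every pair is respected on $W$, and take $l\notin W$. Join two labels of $A\setminus\{l\}$ when some shield contains both and omits $l$.

This graph satisfies (a), because masks are shields. To check (b), take a path $z_0,\dots,z_q$ with its ends in $S$ and its interior outside $S$. Choose shields $T_h\supseteq\{z_{h-1},z_h\}$ that omit $l$. For $1\le h<q$, the label $z_h$ lies in $(T_h\cap T_{h+1})\setminus S$. By Lemma 4, $S\cap\bigcup_hT_h$ is a shield. It contains $z_0$ and $z_q$ and omits $l$, so these two labels are adjacent.

By Lemma 5 the graph is complete. Every pair not containing $l$ thus lies in a shield that omits $l$, and is respected on $W\cup\{l\}$. For a pair containing $l$, being respected on $W\cup\{l\}$ is the same as being respected on $W$. Induction from $W=\emptyset$ shows that every pair is respected on $A$.

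### 4.4 From respected pairs to the Gumbel law

The last step follows Anonymous (2027). Lemma 3 now applies to every triangle. Setting $X_n=1$ and $X_i=R_{in}$ for $i<n$, we obtain $R_{ij}=X_i/X_j$ almost surely. At a fixed $u$, the label $F(u)$ wins all its binary contests within $\operatorname{supp}u$. By (5), it is almost surely the unique minimizer of $X_i/u_i$ over that support.

Take $u=(r_1,\dots,r_{n-1},1)$ with all $r_j>0$. Since $F$ and $G$ are both exact,

$$\mathbb P(X_j>r_j\ \forall j<n)=\mathbb P(F(u)=n)=\mathbb P(G(u)=n)=\mathbb P(E_j/E_n>r_j\ \forall j<n).$$

These probabilities determine the law of a positive random vector, so $(X_i)_{i\in A}$ and $(E_i/E_n)_{i\in A}$ have the same law. On any finite list of inputs, the outputs of $F$ and $G$ are almost surely the same function of these respective vectors. This proves $1\Rightarrow2$. □

## 5 Smallest families and finite certificates

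Define

$$m(n)=\min\Big\{m\ge1:\binom{m}{\lfloor m/2\rfloor+1}\ge n\Big\}.$$

The binomial coefficient is $\Theta(2^m/\sqrt m)$, so $m(n)=\log_2n+\frac12\log_2\log_2n+O(1)$.

**Theorem 6 (Fewest masks).** *For every $n\ge3$, the minimum size of a rigid family is $m(n)$. There is a family $\mathcal S$ of this size such that an exact sampler $F$ has the Gumbel law if and only if*

$$\sum_{S\in\mathcal S:\ p(S)>0}a_F(p,p^S)=\lfloor m(n)/2\rfloor+1\qquad\text{for every distribution }p.\tag{9}$$

Table 1: Number of masks needed to determine the Gumbel law.

| Alphabet size $n$ | 3 | 10 | 35 | 1,000 | 50,000 | $10^6$ |
|---|---|---|---|---|---|---|
| One-label deletions | 3 | 10 | 35 | 1,000 | 50,000 | $10^6$ |
| Arbitrary masks | 3 | 5 | 7 | 13 | 19 | 23 |

To prove the theorem, index the masks as $S_c$ for $c\in\mathbb Z_m$, and give label $i$ the *codeword* $x_i=\{c:i\in S_c\}$. Conversely, any assignment of codewords defines a family of masks.

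**Lemma 7 (Cyclic intervals).** *Let $m/2<k<m$. If the codewords are distinct $k$-subsets of $\mathbb Z_m$ and include all $m$ cyclic intervals of length $k$, there is no guarded cut.*

*Proof.* Suppose that $(M,L,N)$ is guarded. Put $I=\bigcap_{l\in L}x_l=\{c:L\subseteq S_c\}$ and $J=\mathbb Z_m\setminus I$. For $i\in M$ and $j\in N$, the set $x_i\cap x_j$ is nonempty because $2k>m$, and it lies in $I$ by (4). Hence $I\ne\emptyset$.

Color $c\in J$ red if $S_c$ meets $M$, and blue otherwise. Then $x_i\cap J$ is entirely red for $i\in M$, and by (4) it is entirely blue for $i\in N$. These intersections are nonempty, because $x_i\subseteq I$ would place $x_i$ inside a different codeword of the same size. So both colors occur, while no codeword of a label outside $L$ contains both.

Call the run of elements of $I$ between two cyclically consecutive elements of $J$ a *gap*. A gap may be empty. Going around the cycle, we meet at least two gaps whose ends have different colors. Choose two, and let the shorter have $g$ elements. Then $2g+2\le m<2k$, so $g+2\le k$. The shorter gap together with its ends is therefore a cyclic interval $Q$ of length at most $k$ that contains both colors.

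Some $c\in I$ lies outside $Q$: take any element of $I$ if $g=0$, and an element of the other gap if $g>0$. Since $k\le m-1$, we can extend $Q$ to a cyclic interval of length $k$ that avoids $c$. This interval is a codeword $x_i$, and $i\notin L$ because $c\notin x_i$. It contains both colors, a contradiction. □

*Proof of Theorem 6.* Let $\mathcal S$ be rigid with $m$ members. For distinct $i,j$, put $K=A\setminus\{i,j\}$. By Theorem 1, the partition $(\{i\},K,\{j\})$ is not guarded, so $x_i\cap x_j\ne\emptyset$. The partition $(\{i\},\{j\},K)$ is not guarded either, so $x_i\not\subseteq x_j$. Milner (1968) proved that a family of pairwise intersecting subsets of an $m$-set, none containing another, has at most $\binom{m}{\lfloor m/2\rfloor+1}$ members. Hence $m\ge m(n)$.

Conversely, let $m=m(n)$ and $k=\lfloor m/2\rfloor+1$. Since $n\ge3$, we have $m\ge3$ and thus $m/2<k<m$. Also $m\le n$, because $\binom{n}{\lfloor n/2\rfloor+1}\ge n$. We can therefore choose $n$ distinct $k$-subsets of $\mathbb Z_m$ that include the $m$ cyclic intervals. The resulting family is rigid by Lemma 7 and Theorem 1. Each label lies in $k$ masks, so $\sum_cp(S_c)=k$. By (2), condition (9) is equivalent to $\mathcal S$-optimality. □

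This count cannot be reached by composing masks until each pair is isolated. That approach needs, for all distinct $i,j,l$, a mask that retains $i,j$ and removes $l$. No complement of a codeword is then covered by two others. Such a system has at most $(5/4+o(1))^m$ members (Erdős et al., 1982), which forces $m\ge3.1\log_2n$ for large $n$.

### 5.1 Deciding rigidity

Condition 1 of Theorem 1 ranges over exponentially many partitions, but it can be tested without listing them.

**Proposition 8 (Polynomial-time certificate).** *There is an algorithm, polynomial in $n$ and $|\mathcal S|$, that decides whether $\mathcal S$ is rigid and otherwise returns a guarded cut.*

*Proof.* For each $l$, start from the edgeless graph on $A\setminus\{l\}$ and add edges required by (a) or (b) of Lemma 5 until none is missing. There are fewer than $n^2$ additions, and each is found by polynomially many reachability tests. If some final graph is incomplete, the proof of Lemma 5 constructs a guarded cut in polynomial time.

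Conversely, let $(M,L,N)$ be guarded and take $l\in L$. Rule (a) adds no edge between $M$ and $N$, since a mask meeting both contains $l$. Suppose that rule (b) adds the first such edge, using a mask $S$. Then $L\subseteq S$, so the path it uses lies in $M\cup N$. That path already contains an edge between $M$ and $N$, a contradiction. The graph for $l$ therefore stays incomplete. □

## 6 The guarded-cut boundary

The following construction proves $3\Rightarrow1$ and completes Theorem 1.

**Theorem 9 (Freedom at a guarded cut).** *If $\mathcal S$ has a guarded cut, there is an exact $\mathcal S$-optimal sampler that is continuous in probability and whose joint law on some pair of full-support inputs differs from that of $G$.*

### 6.1 Clocks that depend on a lead

Let $(M,L,N)$ be guarded. The seed has three independent parts:

- independent unit exponentials $E_j$ for $j\in L\cup N$;
- a uniform point $(Y_i)_{i\in M}$ of the probability simplex on $M$;
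- a unit-rate Poisson process on $(0,\infty)$ whose points carry independent uniform marks in $[0,1]$.

For $\rho\in[\frac12,1]$, let $H(\rho)$ be the time of the $|M|$-th point with mark at most $\rho$. The function $H$ is nonincreasing. For fixed $\rho$, these points form a Poisson process of rate $\rho$, so $\rho H(\rho)$ has the $\operatorname{Gamma}(|M|,1)$ law. The variables $\rho H(\rho)Y_i$, for $i\in M$, are therefore independent unit exponentials.

For a weight vector $u$, with the convention $1/0=\infty$, define

$$t_L=\min_{j\in L}\frac{E_j}{u_j},\qquad t_N=\min_{j\in N}\frac{E_j}{u_j},\qquad\rho(u)=\begin{cases}\max\{\frac12,\,t_N/t_L\},&t_N<t_L,\\1,&t_N\ge t_L.\end{cases}$$

Break ties by least index and set

$$F(u)=\operatorname*{argmin}_{i:u_i>0}\frac{\xi_i(u)}{u_i},\qquad\xi_i(u)=\begin{cases}\rho(u)H(\rho(u))\,Y_i,&i\in M,\\E_i,&i\in L\cup N.\end{cases}\tag{10}$$

This rule is jointly measurable and is unchanged when $u$ is rescaled. Given $(E_j)_{j\in L\cup N}$, the number $\rho(u)$ is fixed, so the clocks of $M$ are conditionally independent unit exponentials. At each fixed input, all $n$ clocks are thus independent unit exponentials. It follows that $F$ is exact and that ties have probability zero.

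### 6.2 Every mask preserves a surviving winner

Put $y=\min_{i\in M}Y_i/u_i$. Apart from ties, the winner lies in $M$ exactly when $y<\theta(t_N,t_L)$, where $\theta=\min\{t_N,t_L\}/(\rho H(\rho))$. For finite $t_L$,

$$\theta(t_N,t_L)=\begin{cases}2t_N/H(\frac12),&t_N\le t_L/2,\\t_L/H(t_N/t_L),&t_L/2\le t_N\le t_L,\\t_L/H(1),&t_N\ge t_L,\end{cases}\tag{11}$$

and $\theta(t_N,\infty)=2t_N/H(\frac12)$. The pieces agree at their junctions, and $H$ is nonincreasing. Hence $\theta$ is nondecreasing in $t_N\in(0,\infty]$ for each $t_L$.

Let $S\in\mathcal S$ and suppose $w=F(u)\in S$. Use primes for quantities computed at $u^S$, so that $t_L'\ge t_L$ and $t_N'\ge t_N$. We check that $F(u^S)=w$ in four cases.

1. *$S$ misses $M$.* All surviving clocks are unchanged, so $w$ still wins.
2. *$S$ meets $M$ and $w\in L$.* Then $t_N'\ge t_N\ge t_L=t_L'$. Thus $\rho'=\rho=1$, and the clocks are unchanged.
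3. *$S$ meets $M$ and $w\in N$.* By (4), $L\subseteq S$. Thus $t_L'=t_L$ and $t_N'=t_N$, and the clocks are again unchanged.
4. *$w\in M$.* Then $y'=y$, and $w$ attains this minimum. If $S$ meets $N$, (4) gives $t_L'=t_L$, so $\theta'\ge\theta$ by monotonicity. If $S$ misses $N$, then $\theta'=t_L'/H(1)\ge t_L/H(1)=\theta(\infty,t_L)\ge\theta$. Either way $y'<\theta'$, and $w$ wins.

So $F$ satisfies (3) and is $\mathcal S$-optimal.

### 6.3 A reversal on full-support inputs

Choose $i\in M$, $l\in L$ and $j\in N$. Put $u=e_i+e_l+e_j$ and $v=e_i+e_j$. Consider the event

$$H(1)\,Y_i<E_l<E_j<\tfrac12H(\tfrac12)\,Y_i.\tag{12}$$

We have $H(\frac12)>2H(1)$ whenever $[0,1]$ contains $|M|$ points with marks above $\frac12$ and $[0,2]$ contains none with mark at most $\frac12$. This has positive probability, so (12) does too, by independence. On (12), we have $\rho(u)=1$ and $F(u)=i$, while $\rho(v)=\frac12$ and $F(v)=j$.

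Add $\eta>0$ to every coordinate of $u$ and $v$ to obtain full-support vectors $u_\eta$ and $v_\eta$. Appendix A shows that $F$ is continuous in probability. For small $\eta$, therefore,

$$\mathbb P\big(F(u_\eta)=i,\ F(v_\eta)=j\big)>0.$$

The corresponding event for $G$ requires both $E_i<E_j$ and $E_j<E_i$, so it has probability zero. This proves Theorem 9. □

## 7 Limitations

Theorem 6 minimizes the number of masks, but each mask is still tested on every distribution. For a sampler that is continuous in probability, equality in (2) extends from any dense set of inputs. We do not know whether full-support tests suffice for every rigid family without continuity. Our results concern exact optimality and give no error bound for approximate optimality. Finiteness is also needed: one-label deletions on $\mathbb N$ have no guarded cut, yet they admit the non-Gumbel samplers of Anonymous (2027).

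## 8 Conclusion

A family of masks characterizes shared Gumbel sampling exactly when it has no guarded cut. Without such a cut, comparisons along paths outside a mask extend to all pairs and force a common race. With one, there is a continuous exact sampler that passes every test and has a different joint law. The criterion is decidable in polynomial time, and it lowers the number of masks needed from $n$ to the exact optimum $m(n)\sim\log_2n$.

## A CONTINUITY OF THE GUARDED-CUT SAMPLER

Let $F$ be the sampler (10), and let $p^\nu\to p$ in the simplex. We show that, almost surely, $F(p^\nu)=F(p)$ for all large $\nu$. This implies continuity in probability.

Suppose first that $p(L\cup N)>0$. The times $t_L$ and $t_N$ converge in $(0,\infty]$ to their values at $p$, which are not both infinite. Hence $\rho(p^\nu)\to\rho(p)$. On $[\frac12,1]$, the function $H$ can change only at the marks of the finitely many points in $(0,H(\frac12)]$. Since $\rho(p)$ is independent of the marks, it almost surely equals none of them. Thus $\xi_i(p^\nu)\to\xi_i(p)$ for every $i$, and all race times converge in $(0,\infty]$. The limiting minimum is finite and is almost surely attained by a single label, which therefore wins for all large $\nu$.

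Suppose instead that $p(L\cup N)=0$. Then $t_L,t_N\to\infty$, while the common factor $\rho H(\rho)$ in the clocks of $M$ is at most $H(\frac12)$. The winner eventually lies in $M$, where this factor does not affect the order. It then minimizes $Y_i/p_i^\nu$, and for large $\nu$ this is the almost surely unique minimizer of $Y_i/p_i$, namely $F(p)$. □
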